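\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\bP}{\overline{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\OO}{\mathsf{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\trho}{\widetilde{\rho}}
\newcommand{\rd}{\mathsf{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\kn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\textbf{The Sharp Discretization Error of the Score Function\\[0.2cm]
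for a Class of Continuous-Time State Space Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Euler approximation of the score function of a partially observed diffusion with continuous-time observations. Beskos, Crisan, Jasra, Kantas and Ruzayqat bounded its $\LL_r$ error by $C(T)\Delta_l^{1/2}$, where $T$ is the time horizon and $\Delta_l=2^{-l}$ is the step. For bounded Lipschitz coefficients and a uniformly elliptic signal, we show that the exact worst-case order is $\Delta_l(T+\sqrt l)$, jointly in $T$ and $l$. Neither ergodicity of the signal nor stability of the filter is assumed. The term $\sqrt l$ comes from an explicit initial layer, and subtracting that layer leaves an error of order $T\Delta_l$. If the drift is only bounded and measurable, the error is at most $CT\Delta_l^{1/2}$. If the diffusion coefficient is only continuous, no rate holds.\\
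\textbf{Keywords}: Score Function, Euler Scheme, Nonlinear Filtering, Long-Time Error Bounds.\\
\textbf{AMS subject classifications}: 60G35, 60H35, 62M05, 65C30
\end{abstract}

\section{Introduction}

We study the bias that time-discretization introduces into the score function, that is, the gradient of the log-likelihood, of a continuous-time state space model. Beskos et al.~\cite{bcjkr} approximate the score by using the Euler scheme for the signal and Riemann sums for the stochastic integrals. Their Theorem 3.1 bounds the $\LL_r$ error by $C\Delta_l^{1/2}$ on a fixed horizon $T$. The proof compares the two signals path by path, which limits the order to $1/2$. It also uses moments of a Girsanov density, which makes $C$ exponential in $T$. Both points matter for online estimation, where the step is fixed and the horizon is long.

For the filter, order one on a fixed horizon is classical when the coefficients are smooth enough; see Picard \cite{picard}, Talay \cite{talay} and Milstein and Tretyakov \cite{mt}. Limit laws for the error are given in \cite{cko,ot} and higher-order schemes in \cite{co}. For Lipschitz coefficients, order $1/2$ is obtained in \cite{jyh}. Without observations, weak errors for rough coefficients are studied in \cite{bj,km}, and relative entropy bounds are derived from local errors in \cite{ac,lww}. Time-uniform perturbation bounds are available for Feynman-Kac models, see e.g.~\cite{dmg}, but such bounds typically rest on forgetting of the initial condition, which we do not assume. In the setting of \cite{bcjkr} we know of no earlier bound for the score that has order above $1/2$ or polynomial growth in $T$.

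We determine the dependence on the step and on the horizon together. First, weighted energy estimates for the Zakai equation give a first-order error over one time block, using only one derivative of the coefficients. Second, we run the exact dynamics for a few more blocks, after which this error has a small density with respect to the true law. These densities are almost martingale differences, so they accumulate like $\sqrt T$. Third, we carry out the argument for complex perturbations of the parameter of size $T^{-1/2}$. Cauchy's formula then gives the score at the price of a second factor $\sqrt T$.

\subsection{Contributions and Organization}

Our results are the following.
\begin{itemize}
\item For Lipschitz coefficients the error equals an explicit stochastic integral over $[0,1]$ plus a remainder of order $T\Delta_l$. In particular it is at most $C\Delta_l(T+\sqrt l)$.
\item A single model attains this bound for all $T$ and all large $l$. For fixed $T$, no function of the sampled data has a better order in that model.
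\item For a bounded measurable drift the error is at most $CT\Delta_l^{1/2}$.
\end{itemize}
To the stated hypotheses of \cite{bcjkr} we add Lipschitz continuity of the diffusion coefficient and, for the first-order bound, of the drift. The proof in \cite{bcjkr} already relies on both, through \cite[Lemma A.5]{jyh}. We show that some condition of this kind on the diffusion coefficient is necessary.

Section \ref{sec:problem} sets up the problem, and Section \ref{sec:results} states and discusses the results. The upper bounds are proved in Appendix \ref{app:upper} and the lower bounds in Appendix \ref{app:lower}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $^*$ for transposition. The products $u\cdot v=\sum_iu_iv_i$ and $\ip fg=\int f\cdot g\,dy$ involve no complex conjugation. The $\mathcal N_{d_x}(0,tI)$ density is $G_t$, and $\log^-x=\max(0,-\log x)$. We put $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. Constants $c,C>0$ may change from line to line. They depend only on the exponents in use, the dimensions, and the bounds, Lipschitz constants and ellipticity constant in the assumptions. They never depend on $T$ or $l$.

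\section{Problem Formulation}\label{sec:problem}

\subsection{Preliminaries}

Fix a parameter $\theta\in\R^{d_\theta}$. Under $\PP=\PP_\theta$, the signal $X_t\in\R^{d_x}$ and the observation $Y_t\in\R^{d_y}$ solve
\[
dX_t=b_\theta(X_t)dt+\sigma(X_t)dW_t,\qquad dY_t=h_\theta(X_t)dt+dB_t,\qquad X_0=x_*,\quad Y_0=0,
\]
where $W,B$ are independent Brownian motions and $\sigma$ is a square matrix. The first assumption below is that of \cite{bcjkr}.
\begin{itemize}
\item[(\textbf{D1})] $\sigma$ is bounded and continuous, and $a=\sigma\sigma^*$ is uniformly elliptic. The drift $b_\theta$ is bounded and measurable, and $\nabla_\theta b_\theta$ is bounded and continuous. The functions $h_\theta$, $\nabla_\theta h_\theta$ and $\phi=\sigma^{-1}\nabla_\theta b_\theta$ are bounded and Lipschitz.
\item[(\textbf{D2})] $\sigma$ is Lipschitz.
\item[(\textbf{D3})] $b_\theta$ is Lipschitz.
\end{itemize}
For $T\in\N$ let
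\begin{align*}
Z_T&=\exp\Big\{\int_0^Th_\theta(X_t)^*dY_t-\frac12\int_0^T|h_\theta(X_t)|^2dt\Big\},\\
\lambda_T&=\int_0^T\phi(X_t)^*dW_t+\int_0^T\nabla_\theta h_\theta(X_t)^*\big(dY_t-h_\theta(X_t)dt\big).
\end{align*}
Under $d\bP=Z_T^{-1}d\PP$ the process $Y$ is a Brownian motion independent of $(X,W)$. With $\Y_T=\sigma(Y_t:t\le T)$, the score function is
\[
S_T=\frac{\bE[\lambda_TZ_T|\Y_T]}{\bE[Z_T|\Y_T]}=\E[\lambda_T|\Y_T].
\]
We write $\|\cdot\|_r$ for the norm of $\LL_r(\PP)$ and $|\cdot|_r$ for that of $\LL_r(\bP)$.

\subsection{Discretized Model}

Let $l\in\N_0$, $\Delta_l=2^{-l}$ and $\eta(t)=\Delta_l\lfloor t/\Delta_l\rfloor$. The Euler scheme is
\[
d\tX_t=b_\theta(\tX_{\eta(t)})dt+\sigma(\tX_{\eta(t)})dW_t,\qquad\tX_0=x_*.
\]
Define $Z^l_T$ and $\lambda^l_T$ by replacing $X_t$ with $\tX_{\eta(t)}$ in $Z_T$ and $\lambda_T$. The discretized score is
\[
S^l_T=\frac{\bE[\lambda^l_TZ^l_T|\Y_T]}{\bE[Z^l_T|\Y_T]}=\E^l[\lambda^l_T|\Y_T],\qquad d\PP^l=Z^l_T\,d\bP.
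\]
In \cite{bcjkr}, $S_T$ and $S^l_T$ are written $\nabla_\theta\log(\gamma_{T,\theta}(1))$ and $\nabla_\theta\log(\gamma^l_{T,\theta}(1))$.

\section{The Discretization Error}\label{sec:results}

\subsection{Main Results}

Define the initial layer
\[
I^l=\int_0^1\big(\dot\mu(\eta(t))-\dot\mu(t)\big)^*dY_t,\qquad\dot\mu(t)=\E\big[\nabla_\theta h_\theta(x_*+\sigma(x_*)W_t)\big].
\]

\begin{theorem}\label{thm:upper}
Assume (D1)-(D3) and let $r\in[1,\infty)$. There is a $C<+\infty$ such that, for all $(T,l)\in\N\times\N_0$,
\[
\|S^l_T-S_T-I^l\|_r\le CT\Delta_l,\qquad\|I^l\|_r\le C\Delta_l\sqrt{1+l},
\]
and hence
\[
\|S^l_T-S_T\|_r\le C\Delta_l\big(T+\sqrt l\big).
\]
Under (D1)-(D2) alone, $\|S^l_T-S_T\|_r\le CT\Delta_l^{1/2}$ for all $(T,l)\in\N\times\N_0$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are a model satisfying (D1)-(D3) and constants $c>0$, $l_0\in\N$ such that, for all $T\in\N$ and $l\ge l_0$,
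\[
\|S^l_T-S_T\|_1\ge c\Delta_l\big(T+\sqrt l\big).
\]
In this model, every measurable function $F$ of $(Y_{k\Delta_l})_{k\le T/\Delta_l}$ satisfies $\|F-S_T\|_1\ge c\Delta_l\sqrt l$.
\end{theorem}

\begin{theorem}\label{thm:norate}
Let $\epsilon_l>0$ tend to zero. There is a scalar model satisfying (D1), with the signal understood as a weak solution, for which $\sup_l\|S^l_1-S_1\|_1/\epsilon_l=\infty$.
\end{theorem}

\subsection{Discussion}

The term $\sqrt l$ depends only on the behaviour of $\nabla_\theta h_\theta$ near $x_*$. Suppose that, for some $\alpha\in(0,1]$,
\[
|\nabla_\theta h_\theta(x_*+y)+\nabla_\theta h_\theta(x_*-y)-2\nabla_\theta h_\theta(x_*)|\le C|y|^{1+\alpha}.
\]
Since $\partial_tG_t$ is even and has integral zero, $|\dot\mu'(t)|\le Ct^{(\alpha-1)/2}$. Then $\|I^l\|_r\le C\Delta_l$, and the whole error is at most $CT\Delta_l$.

Under (D1)-(D3), the error in the time-averaged score $S_T/T$ is of order $\Delta_l$ as $T\to\infty$. The error in $S_T/\sqrt T$, the statistically relevant scale, tends to zero if $T\Delta_l^2\to0$. By Theorem \ref{thm:lower} this condition cannot be weakened.

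As in \cite{bcjkr}, the score is evaluated at the parameter that generates the data. We do not study the Monte Carlo error of particle approximations, and we do not claim that the bound for measurable drifts is sharp.

\appendix

\section{Upper Bounds for the Discretization Error}\label{app:upper}

\subsection{Formulation}

Throughout this appendix (D1)-(D2) hold. Put $\beta=1$ if (D3) is also assumed and $\beta=0$ otherwise. Write $\Delta=\Delta_l$ and $\eps=\Delta^{(1+\beta)/2}$, and note that $\eps(1+l)\le C$. The bound on $I^l$ is contained in \eqref{eq:J} below, so it suffices to prove
\begin{equation}\label{eq:goal}
\|S^l_T-S_T-I^l\|_r\le CT\eps,\qquad r\ge2.
\end{equation}
We treat one coordinate of $\theta$ at a time, drop $\theta$, and denote the derivatives by $\dot b=\sigma\phi$ and $\dot h$. Both are Lipschitz. A subscript $x$ on a law indicates the starting point of the signal.

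\paragraph{A complex parameter.} For $z\in\mathbb C$ with $|z|\le1$, put $b_z=b+z\dot b$, $h_z=h+z\dot h$ and
\[
Z_t(z)=\mathcal E\Big(\int h_z(X)\cdot dY\Big)_t\,\mathcal E\Big(z\int\phi(X)\cdot dW\Big)_t=Z_t\exp\big\{z\lambda_t-\tfrac12z^2\langle\lambda\rangle_t\big\},
\]
where $\mathcal E$ is the stochastic exponential. Define $Z^l_t(z)$ in the same way from $\tX_{\eta(\cdot)}$. The functions $\gamma_T(z)=\bE[Z_T(z)|\Y_T]$ and $\gamma^l_T(z)=\bE[Z^l_T(z)|\Y_T]$ are holomorphic, and their logarithmic derivatives at $0$ are $S_T$ and $S^l_T$. All constants below are uniform in $z$ and in the starting point.

\paragraph{Kernels.} A \emph{kernel of duration $t$} is a function $K(x,y)$ that may also depend on the increments of $Y$ over an interval of length $t$. Kernels are composed over consecutive intervals: $K_1K_2(x,y)=\int K_1(x,w)K_2(w,y)dw$.

Let $Q_t(x,\cdot)$ be the density of $\varphi\mapsto\bE_x[\varphi(X_t)Z_t(z)|\Y_t]$, and let $\tQ_t(x,\cdot)$ be that of $\varphi\mapsto\bE_x[\varphi(\tX_t)Z^l_t(z)|\Y_t]$. For $t\le\Delta$,
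\[
\tQ_t(x,y)=g^z_t(x,y)\exp\{h_z(x)\cdot Y_t-\tfrac t2h_z(x)\cdot h_z(x)\},
\]
where $g^z_t(x,\cdot)$ is the Gaussian density with (complex) mean $x+tb_z(x)$ and covariance $ta(x)$. We also use the truncated kernels
\[
\hQ_\Delta(x,y)=\tQ_\Delta(x,y)\mathbf 1_{\{|y-x|\le\Delta^{1/3}\}},\qquad\hQ_{n\Delta}=(\hQ_\Delta)^n.
\]

Let $Q^0_t$ be $Q_t$ at $z=0$. For a kernel $K$ of duration $t$, define its \emph{relative density} and its norm by
\[
\rd[K]=\frac{K(X_0,X_t)}{Q^0_t(X_0,X_t)},\qquad\kn K_r=\sup_x\|\rd[K]\|_{\LL_r(\PP_x)}.
\]
Its \emph{mass} is $\E_x\rd[K]=\bE\int K(x,y)dy$. Both $Q_t$ and $\tQ_t$ have mass one. By the Markov property, $\rd[K_1K_2]$ is the conditional expectation, given $Y$ and the two end points of $X$, of the product of the relative densities of $K_1$ and $K_2$. Hence $\kn{K_1K_2}_r\le\kn{K_1}_r\kn{K_2}_r$. Since $\lambda$ is a $\PP$-martingale with $\langle\lambda\rangle_t\le Ct$,
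\begin{equation}\label{eq:Q}
\kn{Q_t}_r\le e^{C|z|^2t}\quad(t>0),\qquad\|\rd[Q_t]-1\|_r\le C|z|\sqrt t\quad(t\le1).
\end{equation}

\paragraph{Known estimates.} Let $P_t$ be the semigroup of $\frac12a:\nabla^2$ and $\Gamma_t$ its density. Let $P^z_t$ and $p^z_t$ be the same objects for $\frac12a:\nabla^2+b_z\cdot\nabla$, and write $p=p^0$, $g=g^0$. There is a $\kappa\ge1$ such that, for $0<t\le4$,
\begin{align}
C^{-1}G_{t/\kappa}(y-x)\le p^z_t(x,y)&\le CG_{\kappa t}(y-x)&&(z\text{ real}),\label{eq:aronson}\\
|\nabla_x^j\Gamma_t(x,y)|&\le Ct^{-j/2}G_{\kappa t}(y-x)&&(j=0,1,2).\label{eq:grad}
\end{align}
For \eqref{eq:aronson} and the joint continuity of $p^z$ see \cite{aronson}; by (D2) the operator has divergence form with a bounded first-order coefficient. For \eqref{eq:grad} see e.g.~\cite{mpz}. Summing the perturbation series in $b_z\cdot\nabla$ shows that \eqref{eq:grad} with $j\le1$ also holds for $p^z$, with $z$ complex.

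By \cite[Theorem 2.1]{lm}, the Euler densities for a bounded real drift satisfy the upper bound in \eqref{eq:aronson} at grid times. One more convolution gives it at all times. Now $|\mathcal E(z\int\phi\cdot dW)_t|\le C\mathcal E(\operatorname{Re}z\int\phi\cdot dW)_t$, so Minkowski's inequality gives, for $t\le4$,
\begin{equation}\label{eq:gauss}
|Q_t(x,y)|_r\le Cp_t^{\operatorname{Re}z}(x,y),\qquad|\tQ_t(x,y)|_r\le CG_{\kappa t}(y-x).
\end{equation}
A step longer than $\Delta^{1/3}$ gains a factor $\exp(-c\Delta^{-1/3})$ if $\kappa$ is enlarged. Decomposing at the first such step gives, for grid times $t\le4$ and every $n$,
\begin{equation}\label{eq:trunc}
|(\tQ_t-\hQ_t)(x,y)|_r\le C_n\Delta^nG_{\kappa t}(y-x).
\end{equation}
We use Burkholder's inequality in the following form: for an adapted sequence $(\xi_i)$ and $r\ge2$,
\begin{equation}\label{eq:burk}
\Big\|\sum_i\xi_i\Big\|_r\le C\Big(\sum_i\|\xi_i\|_r^2\Big)^{1/2}+\sum_i\big\|\E[\xi_i|\mathcal F_{i-1}]\big\|_r.
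\end{equation}

\paragraph{The initial layer.} For a starting point $x$ let
\[
\mu(t)=\E\,h_z(x+\sigma(x)W_t),\qquad\delta(t)=\mu(\eta(t))-\mu(t),\qquad J_t=\int_0^t\delta(s)\cdot dY_s.
\]
As $|\mu'(t)|\le Ct^{-1/2}$, we have $|\delta(t)|\le C\Delta(t\vee\Delta)^{-1/2}$. So, for $0<s\le t\le1$ and in every $\LL_r$ of $\PP$ or $\bP$,
\begin{equation}\label{eq:J}
J_t=O\big(\Delta\sqrt{1+l}\big),\qquad J_t-J_s=O\big(\Delta\sqrt{1+\log(t/s)}\big).
\end{equation}
The variable $J_1$ is affine in $z$, and for $x=x_*$ its slope is $I^l$.

\subsection{Technical Results}

The first lemma compares the two models over short times. The interpolation in its proof is the one that underlies the guided proposals of \cite{schauer}.

\begin{lem}\label{lem:short}
For $t\le1$ and $\zeta=|y-x|/\sqrt t$,
\[
\big|\log\big(p_t(x,y)/g_t(x,y)\big)\big|\le C\sqrt t\,(1+\zeta)^3.
\]
For grid times $t\le1$, $\kn{\hQ_t-Q_t}_r\le C\sqrt t$. For $z=0$ and all grid times $t$, $\|\log^-\rd[\tQ_t]\|_r\le Ct/\Delta$.
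\end{lem}

\begin{proof}
Let $\psi_u(w)$ be the $\mathcal N_{d_x}(y,ua(y))$ density. By (D2), $|\log(\psi_t(x)/g_t(x,y))|\le C\sqrt t(1+\zeta)^3$. The function $\Phi(s)=\int p_s(x,w)\psi_{t-s}(w)dw$ has limits $\psi_t(x)$ at $0$ and $p_t(x,y)$ at $t$. Put $u=t-s$ and $\xi=|w-y|/\sqrt u$. By It\^o's formula,
\[
\Phi'(s)=\int p_s(x,w)\big[\tfrac12(a(w)-a(y)):\nabla^2+b(w)\cdot\nabla\big]\psi_u(w)\,dw.
\]
Hence $|\Phi'(s)/\Phi(s)|\le Cu^{-1/2}\nu_s((1+\xi)^3)$, where $\nu_s$ is the probability measure with density $p_s(x,\cdot)\psi_u/\Phi(s)$. For small $c$, \eqref{eq:aronson} gives
\[
\nu_s(e^{c\xi^2})\le C\frac{G_{Ct}(y-x)}{G_{t/C}(y-x)}\le Ce^{C\zeta^2}.
\]
So $\nu_s((1+\xi)^3)\le C(1+\zeta)^3$, and integrating in $s$ proves the first claim.

Next let
\[
\ell_i=\frac{\tQ_\Delta(X_{i\Delta},X_{(i+1)\Delta})}{p_\Delta(X_{i\Delta},X_{(i+1)\Delta})}\,\frac{Z_{i\Delta}}{Z_{(i+1)\Delta}},
\]
and define $\widehat\ell_i$ in the same way from $\hQ_\Delta$. Then $\rd[\tQ_{n\Delta}]$ and $\rd[\hQ_{n\Delta}]$ are conditional expectations of $\prod_{i<n}\ell_i$ and of $\Pi_n=\prod_{i<n}\widehat\ell_i$.

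When $|y-x|\le\Delta^{1/3}$, the quantity $\sqrt\Delta(1+\zeta)^3$ is bounded, so $|g^z_\Delta/p_\Delta-1|\le C\sqrt\Delta(1+\zeta)^3$. The complementary event has probability $O(\Delta^n)$ for every $n$. The other factors of $\ell_i$ are $1+O(\sqrt\Delta)$ in every $\LL_r$. Thus, given the past, $\widehat\ell_i-1$ has $\LL_r$ norm $O(\sqrt\Delta)$, and by \eqref{eq:trunc} it has mean $O(\Delta)$. For $n\Delta\le1$, \eqref{eq:burk} gives $\|\Pi_n-1\|_r^2\le C\Delta\sum_{i<n}\|\Pi_i\|_r^2$. Gronwall's lemma and \eqref{eq:Q} yield the second claim. The third follows from $\|\log\ell_i\|_r\le C$ and the convexity of $\log^-$.
\end{proof}

The next lemma is the main local estimate.

\begin{lem}\label{lem:local}
For each $r\ge2$ there are $C,\kappa'<+\infty$ such that, for every $\tau\in\{\Delta,2\Delta,4\Delta,\dots,1\}$,
\[
\big|\big(\hQ_\tau Q_\tau-(1+J_\tau)Q_{2\tau}\big)(x,y)\big|_r\le C\,\frac\eps\tau\,G_{\kappa'\tau}(y-x).
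\]
\end{lem}

\begin{proof}
\emph{Step 0: reductions.} By \eqref{eq:trunc} we may replace $\hQ$ with $\tQ$. Brownian scaling of $(X-x,Y)$ changes the coefficients to $\sigma(x+\sqrt\tau\,\cdot)$, $\sqrt\tau b_z(x+\sqrt\tau\,\cdot)$ and $\sqrt\tau h_z(x+\sqrt\tau\,\cdot)$. These obey the same bounds. The step becomes $\Delta/\tau$, and $J_\tau$ becomes $J_1$. Since $(\Delta/\tau)^{(1+\beta)/2}\le\eps/\tau$, we may take $\tau=1$ and $x=0$.

Set $\delta(t)=0$ for $t>1$ in this proof. Put $\rho_t=Q_t(0,\cdot)$. Put $\trho_t=\tQ_t(0,\cdot)$ for $t\le1$ and $\trho_t=\tQ_1Q_{t-1}(0,\cdot)$ for $1<t\le2$. Let $\rho^\delta_t$ be the density of
\[
\varphi\mapsto\bE\Big[\varphi(X_t)Z_t(z)\Big(1+\int_0^t\delta(s)\cdot\big(dY_s-h_z(X_s)ds\big)\Big)\Big|\Y_t\Big],
\]
and let $e=\trho-\rho^\delta$. As $\int|\delta|\le C\Delta$, we have $|\rho^\delta_2(y)-(1+J_1)\rho_2(y)|_r\le C\Delta G_{2\kappa}(y)$. So it suffices to bound $|e_2(y)|_r$.

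Let $\varrho=(r-1)^{-1/2}$. By Nelson's theorem \cite{nelson}, the operator that multiplies the $n$-th Wiener chaos of $Y$ by $\varrho^n$ is a contraction from $\LL_2(\bP)$ to $\LL_r(\bP)$. It maps $\mathcal E(\int f\cdot dY)$ to $\mathcal E(\varrho\int f\cdot dY)$ for deterministic $f$. Given the signal, the weight that defines $\rho^\delta$ consists of such an exponential and its derivative in the direction $\delta$, and $\delta$ is linear in $h_z$. Thus $e_2(y)$ is the image of the same quantity for the sensor $h_z/\varrho$. We may therefore take $r=2$.

For an adapted random field $A_t(y)$, $0<t\le1$, and a positive function $\alpha(t)$, we write
\[
A=\OO(\alpha)\ \text{ if }\ |A_t(y)|_2\le C\alpha(t)G_{\kappa t}(y),\qquad A\in\mathcal H\ \text{ if }\ \int_0^1\!\!\int\frac{|A_t(y)|_2^2}{G_{\kappa t}(y)}\,dy\,dt\le C.
\]
Both properties survive an increase of $\kappa$. We increase $\kappa$ finitely many times in Steps 1 and 2, and then fix it.

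\emph{Step 1: a gradient estimate for $\trho$.} Let $t<1$ lie strictly inside a step, and write $\eta=\eta(t)$. Then $\trho_t(y)=\int\trho_\eta(dx)k_t(x,y)$, where $k_t$ is the kernel $\tQ_{t-\eta}$ on $[\eta,t]$. This kernel is independent of $\trho_\eta$ and satisfies
\begin{equation}\label{eq:k}
dk_t=\dv_y\mathsf j_t\,dt+k_t\,h_z(x)\cdot dY_t,\qquad\mathsf j_t=\tfrac12a(x)\nabla_yk_t-b_z(x)k_t.
\end{equation}
For $i,j\le2$ it obeys $|x-y|^i\,|\nabla_y^jk_t|_2\le C(t-\eta)^{(i-j)/2}G_{\kappa(t-\eta)}(y-x)$. By (D2) and \eqref{eq:gauss}, therefore,
\begin{equation}\label{eq:flux}
\int\trho_\eta(dx)\,\mathsf j_t(x,\cdot)=\tfrac12a\nabla\trho_t+\OO(1).
\end{equation}
So $u=\trho$ satisfies
\begin{equation}\label{eq:divform}
u=\OO(1),\qquad du=\dv\big(\tfrac12a\nabla u+\OO(1)\big)dt+\OO(1)\cdot dY.
\end{equation}
The $\mathcal N_{d_x}(0,ta(0))$ density $\psi_t$ also satisfies \eqref{eq:divform}, because $(a-a(0))\nabla\psi=\OO(1)$. In \eqref{eq:divform} one may replace $\dv(a\nabla u)$ with $\sum\partial_{ij}(a_{ij}u)$. Duhamel's formula, \eqref{eq:grad} and It\^o's isometry then give, for $s<t$,
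\begin{equation}\label{eq:duhamel}
u_t(y)=\int u_s(x)\Gamma_{t-s}(x,y)\,dx+\OO(\sqrt{t-s}).
\end{equation}

From now on let $u=\trho-\psi$. Letting $s\to0$ in \eqref{eq:duhamel} shows that $u=\OO(\sqrt t)$. The weight $w_t=1/G_{\kappa t}$ satisfies $|\partial_tw|+|\nabla w|^2/w\le Cw(1+|y|^2/t)/t$. Inside each step $u$ is smooth in $y$, and It\^o's formula, ellipticity and Young's inequality give
\[
\frac d{dt}\int|u_t|_2^2\,w_t\,dy+c\int|\nabla u_t|_2^2\,w_t\,dy\le C\int\Big(\frac{1+|y|^2/t}t\,|u_t|_2^2+G_{\kappa t}^2\Big)w_t\,dy\le C.
\]
The integral being differentiated is continuous across grid times and vanishes as $t\to0$. Hence
\begin{equation}\label{eq:H}
\nabla u\in\mathcal H.
\end{equation}

\emph{Step 2: the error made by freezing a coefficient.} For a function $f$ put
\[
D^f_t(y)=\int\trho_\eta(dx)\big(f(x)-f(y)\big)k_t(x,y)\quad(t<1),\qquad D^f_t=0\quad(t\ge1).
\]
Then $D^f=\OO(1)$ for bounded $f$ and $D^f=\OO(\sqrt\Delta)$ for Lipschitz $f$. Let $f$ be bounded, and also Lipschitz if $\beta=1$. We claim that
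\begin{equation}\label{eq:D}
D^f=\eps(\dv A+H)+N^f,\qquad A=\OO(1),\quad H\in\mathcal H,\quad N^f=\OO(\eps t^{-1/2}).
\end{equation}

Suppose $\beta=1$. For $t<\Delta$ take $A=N^f=0$ and $H=D^f/\Delta=\OO(\Delta^{-1/2})$, which is allowed on an interval of length $\Delta$. For $t\ge\Delta$, multiply \eqref{eq:k} by $f(x)-f(y)$ and use
\[
(f(x)-f(y))\dv_y\mathsf j=\dv_y\big((f(x)-f(y))\,\mathsf j\big)+\nabla f(y)\cdot\mathsf j.
\]
Integrate against $\trho_\eta(dx)$ and over $[\eta,t]$. The field under the divergence has integrand $\OO(1)$, and the stochastic integral has integrand $\OO(\sqrt\Delta)$. By \eqref{eq:flux},
\[
D^f_t=\dv\OO(\Delta)+\OO(\Delta)+\frac12\int_\eta^t\nabla f\cdot a\nabla\trho_s\,ds.
\]
Now $a\nabla\trho=a(0)\nabla\psi+\OO(1)+a\nabla u$. So \eqref{eq:H} and Jensen's inequality give \eqref{eq:D} with $N^f_t=\frac12\int_\eta^t\nabla f\cdot a(0)\nabla\psi_s\,ds$. An integration by parts shows that
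\begin{equation}\label{eq:Nmass}
\int N^{h_z}_t\,dy=-\int_\eta^t\ip{h_z}{\partial_s\psi_s}\,ds=\delta(t),\qquad t\ge\Delta.
\end{equation}

Suppose $\beta=0$. For $t<2\Delta$ take $N^f=D^f$. For $t\ge2\Delta$, multiply \eqref{eq:k} by $f(x)$ and integrate as before. This gives
\[
D^f_t=f\,(\trho_\eta-\trho_t)+\dv\OO(\sqrt\Delta)+\OO(\sqrt\Delta).
\]
The argument for \eqref{eq:duhamel}, applied to the constant function $1$, shows that $\int\Gamma_v(x,y)dx=1+O(\sqrt v)$. Let $s\in(\eta-\Delta,\eta)$ and $t'\in\{\eta,t\}$. Apply \eqref{eq:duhamel} to $\trho$ and integrate $\nabla\trho_s$ along the segment from $y$ to $x$. We obtain
\[
|\trho_{t'}-\trho_s|_2\le C\sqrt\Delta\Big(G_{\kappa t}+\int_0^1G_{2\kappa(t'-s)v^2}*|\nabla\trho_s|_2\,dv\Big).
\]
Here $s\ge t/3$ and $\nabla\trho_s=\nabla u_s+\OO(s^{-1/2})$. By Cauchy-Schwarz, $\int(G_\alpha*F)^2/G_{\kappa s+\alpha}\le\int F^2/G_{\kappa s}$ for all $\alpha>0$. Averaging over $s$ and using \eqref{eq:H}, we find $\trho_\eta-\trho_t=\sqrt\Delta\,(H+\OO(t^{-1/2}))$ with $H\in\mathcal H$. This proves \eqref{eq:D}.

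\emph{Step 3: the error in a weak norm.} For $t\in[0,2]$ let
\[
\omega_t(y)=\exp\frac{|y|^2}{4\kappa(1+t)},\qquad[\varphi]_t=\sum_{j\le\beta}\sup_y\frac{|\nabla^j\varphi(y)|}{\omega_t(y)}.
\]
Then $G_{2\kappa(t-s)}*\omega_t\le C\omega_s$ and $\omega_t^2G_{\kappa t}\le CG_{3\kappa t}$. Since $P_t1=P^z_t1=1$, \eqref{eq:grad} gives
\begin{equation}\label{eq:smooth}
\begin{gathered}
{}[P_{t-s}\varphi]_s+[P^z_{t-s}\varphi]_s+\sqrt{t-s}\,[\nabla P_{t-s}\varphi]_s\le C[\varphi]_t,\\
\sqrt{t-s}\,[P^z_{t-s}\varphi]_s\le C\sup|\varphi|/\omega_t.
\end{gathered}
\end{equation}
Multiplication by $b_z$ or $h_z$ is bounded for $[\cdot]_t$.

Let $E(t)$ be the supremum of $|\ip{e_t}\varphi|_2$ over deterministic $\varphi$ with $[\varphi]_t\le1$. It is bounded by \eqref{eq:gauss}, and restricting $\varphi$ to $C_c^\infty$ changes it by at most a constant factor. We claim that
\begin{equation}\label{eq:E}
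\int_0^2E(t)^2dt\le C\eps^2.
\end{equation}
For $\varphi\in C_c^\infty$ and $\varphi_s=P_{t-s}\varphi$, It\^o's formula gives
\begin{equation}\label{eq:mild}
\ip{e_t}\varphi=\mathsf r_t(\varphi)+\int_0^t\ip{e_s}{b_z\cdot\nabla\varphi_s}ds+\int_0^t\ip{h_ze_s+D^{h_z}_s-\delta(s)\rho_s}{\varphi_s}\cdot dY_s,
\end{equation}
where
\[
\mathsf r_t(\varphi)=\int_0^t\Big(\tfrac12\ip{D^a_s}{\nabla^2\varphi_s}+\ip{D^{b_z}_s}{\nabla\varphi_s}\Big)ds.
\]
We shall prove that, with the suprema taken over $[\varphi]_t\le1$ (and $\varphi\in C_c^\infty$ in the second),
\begin{equation}\label{eq:sources}
\int_0^1\sup_\varphi\big|\ip{D^{h_z}_t-\delta(t)\rho_t}\varphi\big|_2^2\,dt\le C\eps^2,\qquad\bE\int_0^2\sup_\varphi|\mathsf r_t(\varphi)|^2dt\le C\eps^2.
\end{equation}
Granting this, \eqref{eq:smooth} and \eqref{eq:mild} give
\[
E(t)^2\le C\,\bE\sup_\varphi|\mathsf r_t(\varphi)|^2+C\eps^2+C\int_0^t(t-s)^{-1/2}E(s)^2ds.
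\]
Multiplying by $e^{-\Lambda t}$ with $\Lambda$ large and integrating over $[0,2]$ yields \eqref{eq:E}.

Consider the first bound in \eqref{eq:sources}. Since $D^{h_z}$ and $\delta\rho$ are $\OO(\sqrt\Delta)$, only the case $\beta=1$, $t\ge\Delta$ needs an argument. The terms $A$ and $H$ of \eqref{eq:D} contribute at most $C\eps^2$. By \eqref{eq:Nmass}, the remaining term is
\[
\ip{N^{h_z}_t}{\varphi-\varphi(0)}-\delta(t)\big(\ip{\rho_t}\varphi-\varphi(0)\big).
\]
We have $|\varphi(y)-\varphi(0)|\le|y|\omega_t(y)$ and $|\ip{\rho_t}1-1|_2\le C\sqrt t$. So both parts have norm at most $C\Delta t^{-1/2}\sqrt t=C\Delta$.

The second bound is proved by duality, for each fixed observation path. Let $f_t=\sum_i\alpha_i(t)\varphi_i$ be a finite sum, with $\alpha_i$ bounded and measurable, $\varphi_i\in C_c^\infty$ and $\int_0^2[f_t]_t^2dt\le1$. Put $V_s=\int_s^2P_{t-s}f_t\,dt$, so that $\partial_sV+\frac12a:\nabla^2V=-f$ and $V_2=0$. By \eqref{eq:smooth},
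\begin{equation}\label{eq:V1}
[V_s]_s+[\nabla V_s]_s\le\chi(s):=C\int_s^2(t-s)^{-1/2}[f_t]_t\,dt,\qquad\int_0^2s^{-1/2}\chi(s)^2ds\le C.
\end{equation}
The last bound holds because Young's inequality bounds $\chi$ in every $\LL_q(0,2)$, $q<\infty$.

Assume for the moment that $a$ is smooth. If $v_0$ is a derivative of $V$ of order $\beta$, then $|\partial_sv_0+\frac12\dv(a\nabla v_0)|\le C(\chi(s)+[f_s]_s)\omega_s$. Differentiating once more shows that every derivative $v$ of order $\beta+1$ solves
\[
\partial_sv+\tfrac12\dv(a\nabla v)=\dv F,\qquad|F_s|\le C(\chi(s)+[f_s]_s)\omega_s.
\]
Only first derivatives of $a$ enter this constant. Multiply by $\bar v\,s^{1/2}G_{\kappa s}$, take real parts and integrate backwards from $s=2$. This gives
\begin{equation}\label{eq:V2}
\int_0^2\!\!\int s^{1/2}|\nabla v|^2G_{\kappa s}\,dy\,ds\le C\int_0^2\!\!\int s^{1/2}\Big(|F|^2+\frac{1+|y|^2/s}s|v|^2\Big)G_{\kappa s}\,dy\,ds\le C.
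\end{equation}
For Lipschitz $a$, mollify $a$. The functions $V$ converge pointwise, so \eqref{eq:V2} holds for the weak derivatives of $V$ of order $\beta+2$.

By Fubini's theorem,
\[
\int_0^2\mathsf r_t(f_t)dt=\int_0^1\Big(\tfrac12\ip{D^a_s}{\nabla^2V_s}+\ip{D^{b_z}_s}{\nabla V_s}\Big)ds.
\]
Insert \eqref{eq:D} and integrate the divergences by parts. When $\beta=0$, do this only for $D^{b_z}$, and count $D^a/\eps=\OO(1)$ among the fields $A$. The fields $A$ then meet derivatives of $V$ of order at most $\beta+2$. The fields $H$ and $N$ meet derivatives of order at most $\beta+1$. By Cauchy-Schwarz, \eqref{eq:V1} and \eqref{eq:V2}, we get $|\int_0^2\mathsf r_t(f_t)dt|\le C\eps\,\Xi$, where
\[
\Xi^2=\sum\int_0^1\!\!\int\frac{s^{-1/2}|A_s|^2+|H_s|^2+s^{1/2}|N_s/\eps|^2}{G_{\kappa s}}\,dy\,ds
\]
and the sum is over the finitely many fields involved. The variable $\Xi$ does not depend on $f$, and $\bE\,\Xi^2\le C$. Taking the supremum over $f$ completes the proof of \eqref{eq:sources}, and hence of \eqref{eq:E}.

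\emph{Step 4: the pointwise bound.} By \eqref{eq:E} there is a $t_0\in[1,3/2]$ with $E(t_0)\le C\eps$. After time $1$ both $\trho$ and $\rho^\delta$ are propagated by $Q$. The Wiener chaos expansion of $Q$ on $[t_0,2]$ gives
\begin{gather*}
|e_2(y)|_2^2=\sum_{n\ge0}\int_{t_0<t_1<\dots<t_n<2}|\ip{e_{t_0}}{\varphi_{\mathbf t}}|_2^2\,dt_1\cdots dt_n,\\
\varphi_{\mathbf t}=P^z_{t_1-t_0}h_zP^z_{t_2-t_1}\cdots h_z\,p^z_{2-t_n}(\cdot,y),
\end{gather*}
with an implicit sum over the components of each factor $h_z$.

One of the $n+1$ time gaps has length at least $1/(2n+2)$. Let $s$ be its midpoint. The factors after time $s$ form a function of $x$ that is bounded by
\[
C^{n+1}G_{\kappa(2-s)}(y-x)\le C^{n+1}\omega_s(x)/\omega_2(y).
\]
Here we used $2-s\ge1/(4n+4)$ and $|y|^2/3\le|x|^2/(1+s)+|y-x|^2/(2-s)$. Apply the second line of \eqref{eq:smooth} on the first half of the gap, and the first line on all earlier gaps. This gives $[\varphi_{\mathbf t}]_{t_0}\le C^{n+1}/\omega_2(y)$. The simplex has volume at most $1/n!$, so $|e_2(y)|_2\le C\eps/\omega_2(y)\le C\eps G_{6\kappa}(y)$.
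\end{proof}

The Gaussian bound just obtained may have heavier tails than the true transition density, so it does not control a relative density. Running the exact dynamics for longer repairs this. The next lemma plays the role of a Harnack inequality with power, in the sense of \cite{wang}.

\begin{lem}\label{lem:mix}
Given $r\ge2$ and $\kappa'$, there are a power of two $m\ge8$ and a $C<+\infty$ with the following property. Let $m\tau\le1$, and let $K$ be a kernel of duration $s\le4\tau$ with $|K(x,y)|_{2r}\le G_{\kappa'\tau}(y-x)$. Then $\kn{KQ_{m\tau-s}}_r\le C$.
\end{lem}

\begin{proof}
By scaling, assume $m\tau=1$. Write $p^\circ,P^\circ$ for $p^{\operatorname{Re}z},P^{\operatorname{Re}z}$. Fix $x,y$ and put
\[
f(u)=\int G_{\kappa'/m}(w-x)\,p^\circ_u(w,y)\,dw.
\]
By \eqref{eq:gauss} and independence of the increments of $Y$, $|KQ_{1-s}(x,y)|_{2r}\le Cf(1-s)$. Let $\alpha=\max(\kappa\kappa',5)/m$. For $0<u\le1-\alpha$, the lower bound in \eqref{eq:aronson} gives $G_{\kappa'/m}(\cdot-x)\le C_mp^\circ_{1-u}(x,\cdot)$. Hence $f(u)\le C_mp^\circ_1(x,y)$ for such $u$.

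The generator of $P^\circ$ is $\frac12\dv(a\nabla\cdot)$ plus a first-order term with bounded coefficients. After a shift it is associated with a sectorial form, so $P^\circ$ is holomorphic on $\LL_2(\R^{d_x})$ in a fixed sector and locally bounded there \cite[Chapter 1]{ouhabaz}. Since
\[
f(u)=\ip{G_{\kappa'/m}(\cdot-x)}{P^\circ_{u-1/2}\,p^\circ_{1/2}(\cdot,y)},
\]
the function $f$ is holomorphic on a disc $|u-1|<\varrho$, where $\varrho$ does not depend on $m$. On this disc $|f|\le C_m$, uniformly in $x,y$.

Remove the slit $(1-\varrho,1-\alpha]$ from the disc, and let $\varpi(u)$ be the harmonic measure of the slit. The two-constants theorem gives $|f(u)|\le C_mp^\circ_1(x,y)^{\varpi(u)}$. By Beurling's estimate, $\varpi\to1$ uniformly on $(1-\alpha,1]$ as $\alpha\to0$; see \cite[Chapter 4]{ransford} for both facts. Fix $m$ so large that $\varpi\ge1-1/(4r)$ there. As $p_1^\circ\le C$,
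\[
\int\Big|\frac{KQ_{1-s}(x,y)}{p^\circ_1(x,y)}\Big|_{2r}^{2r}\,p^\circ_1(x,y)\,dy\le C\int p^\circ_1(x,y)^{1/2}dy\le C.
\]
Let $\PP^\circ_x$ be the law under which $X$ has drift $b_{\operatorname{Re}z}$ and $Y$ is an independent Brownian motion. On $[0,1]$ its density with respect to $\PP_x$ has bounded moments of all orders. Denoting conjugate exponents by primes, we get for every $F=F(X_1,Y)$ that
\[
\big|\E_x\big[F\,\rd[KQ_{1-s}]\big]\big|\le C\|F\|_{\LL_{(2r)'}(\PP^\circ_x)}\le C\|F\|_{\LL_{r'}(\PP_x)}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:long}
For each $r\ge2$ there are $c_r\in(0,1]$ and $C<+\infty$ such that, if $T\in\N$, $T\eps^2\le c_r$ and $|z|\le T^{-1/2}$, then
\[
\kn{\hQ_TQ_1-(1+J_1)Q_{T+1}}_r\le C\eps\sqrt T,\qquad\kn{\hQ_T-Q_T}_r\le C\big(\eps\sqrt T+\eps^{1/5}\big).
\]
\end{lem}

\begin{proof}
Define two kernels of duration $m\tau$:
\[
U_0=\big(\hQ_\tau Q_\tau-(1+J_\tau)Q_{2\tau}\big)Q_{(m-2)\tau},\qquad U=\big(\hQ_{2\tau}Q_{2\tau}-\hQ_\tau Q_{3\tau}\big)Q_{(m-4)\tau}.
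\]
Apply Lemma \ref{lem:local} with exponent $2r$ at the scales $\tau$ and $2\tau$. In $U$ the two initial layers cancel, up to $J_{2\tau}-J_\tau=O(\Delta)$. So both brackets are bounded in $|\cdot|_{2r}$ by $C(\eps/\tau)G_{\kappa'\tau}(y-x)$ for some $\kappa'$. With $m$ from Lemma \ref{lem:mix},
\begin{equation}\label{eq:U}
\kn{U_0}_r+\kn U_r\le C\eps/\tau,\qquad\tau\in\{\Delta,2\Delta,4\Delta,\dots,1/m\}.
\end{equation}
For $N\ge1$ we have the telescoping identity
\begin{equation}\label{eq:tele}
\hQ_{N\tau}Q_{m\tau}-(1+J_\tau)Q_{(N+m)\tau}=U_0Q_{N\tau}+\sum_{k=0}^{N-2}\hQ_{k\tau}\,U\,Q_{(N-k)\tau}.
\end{equation}
We use it twice. By decreasing $c_r$ we may assume that $\eps$ is small.

First take $\tau$ within a factor two of $\eps^{2/5}$, and $N=1/\tau-m$. By \eqref{eq:Q}, \eqref{eq:J}, \eqref{eq:U} and Lemma \ref{lem:short},
\begin{align}
\kn{\hQ_1-Q_1}_r&\le\kn{\hQ_{N\tau}(\hQ_{m\tau}-Q_{m\tau})}_r+\kn{\hQ_{N\tau}Q_{m\tau}-Q_1}_r\notag\\
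&\le C\big(\sqrt\tau+\eps/\tau^2+\Delta\sqrt{1+l}\big)\le C\eps^{1/5}.\label{eq:unit}
\end{align}

Next take $\tau=1/m$ and $N=mt$, for an integer $t\in[1,T]$. Let $M=1\vee\max_{n\le T}\kn{\hQ_n}_r$. By Lemma \ref{lem:short}, $M$ is finite and $\kn{\hQ_s}_r\le CM$ at all grid times $s\le T$. Split the sum in \eqref{eq:tele} according to the residue $j$ of $k$ modulo $m$, and put $s_i=j\tau+i$. Each part has the form $\Sigma_nQ_s$ with $n\le T$ and $s\le2$, where
\[
\Sigma_0=0,\qquad\Sigma_{i+1}=\Sigma_iQ_1+\hQ_{s_i}U.
\]
Let $q_i$ and $u_i$ be the relative densities of $Q_1$ and $U$, evaluated on $[s_i,s_{i+1}]$. Then $\rd[\Sigma_n]$ is a conditional expectation of $\xi_n$, where
\[
\xi_0=0,\qquad\xi_{i+1}-\xi_i=\xi_i(q_i-1)+\rd[\hQ_{s_i}]\,u_i.
\]
By \eqref{eq:Q} and \eqref{eq:U}, this increment has norm at most $C(|z|\,\|\xi_i\|_r+M\eps)$. The kernel $Q_1$ has mass one, and by \eqref{eq:trunc} the kernel $U$ has mass $O(\eps^2)$. So the conditional mean of the increment has norm at most $CM\eps^2$. Since $T\eps^2\le1$ and $|z|^2\le1/T$, \eqref{eq:burk} gives
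\[
\|\xi_n\|_r^2\le\frac CT\sum_{i<n}\|\xi_i\|_r^2+CM^2\eps^2T.
\]
Gronwall's lemma yields $\|\xi_n\|_r\le CM\eps\sqrt T$. Replacing $J_\tau$ with $J_1$ costs $O(\Delta)$, by \eqref{eq:J} and H\"older's inequality. Therefore
\[
\kn{\hQ_tQ_1-(1+J_1)Q_{t+1}}_r\le CM\eps\sqrt T,\qquad1\le t\le T.
\]
Now $\hQ_{t+1}=\hQ_tQ_1+\hQ_t(\hQ_1-Q_1)$. With \eqref{eq:J} and \eqref{eq:unit}, this gives $\kn{\hQ_t-Q_t}_r\le CM(\eps\sqrt T+\eps^{1/5})$ for all integers $t\in[1,T]$. Thus $M\le C+CM(\eps\sqrt T+\eps^{1/5})$. If $c_r$ is small, this forces $M\le C$, and both claims follow.
\end{proof}

Let $R_T=\gamma^l_T(0)/\gamma_T(0)$, which is the density of $\PP^l$ with respect to $\PP$ on $\Y_T$. The last lemma holds for all horizons.

\begin{lem}\label{lem:entropy}
For $r\ge2$ and all $(T,l)\in\N\times\N_0$,
\[
\|\log^-R_T\|_r\le C(1+T\eps^2),\qquad\|S_T\|_r\le C\sqrt T,\qquad\|S^l_T\|_r\le C\sqrt{T(1+T\eps^2)}.
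\]
\end{lem}

\begin{proof}
Take $z=0$. If $\eps$ is bounded away from zero, the first bound follows from the last claim of Lemma \ref{lem:short}. So let $\eps$ be small. Cut $[0,T]$ into $n\le1+T/T_0$ intervals of integer length at most $T_0=\lfloor\eps^{-8/5}\rfloor$. Let $\zeta_j\ge\widehat\zeta_j\ge0$ be the relative densities of $\tQ$ and $\hQ$ on the $j$-th interval. Then $R_T=\E[\prod_j\zeta_j|\Y_T]$. Since $-\log x\le(1-x)+(1-x)^2$ for $x\ge1/2$,
\begin{equation}\label{eq:log}
-\log\zeta_j\le(1-\widehat\zeta_j)+(1-\widehat\zeta_j)^2+\mathbf 1_{\{\widehat\zeta_j<1/2\}}\log^-\zeta_j.
\end{equation}
Lemma \ref{lem:long} gives $\|1-\widehat\zeta_j\|_{40r}\le C\eps^{1/5}$, and so $\PP(\widehat\zeta_j<1/2)^{1/(2r)}\le C\eps^4$. Lemma \ref{lem:short} gives $\|\log^-\zeta_j\|_{2r}\le CT_0/\Delta\le C\eps^{-18/5}$. Hence the last two terms of \eqref{eq:log} have $\LL_r$ norm at most $C\eps^{2/5}$. By \eqref{eq:trunc}, so does the conditional mean of the first term. Convexity of $\log^-$ and \eqref{eq:burk} now give
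\[
\|\log^-R_T\|_r\le C\big(\sqrt n\,\eps^{1/5}+n\eps^{2/5}\big)\le C(1+T\eps^2).
\]

The bound on $S_T$ follows from $\langle\lambda\rangle_T\le CT$. Under $\PP^l$, the process $\lambda^l$ is also a martingale with bracket at most $CT$. By Jensen's inequality there is a $C_0$ such that $F=R_T\exp\{|S^l_T|^2/(C_0T)\}$ satisfies $\E F\le2$. Then $|S^l_T|^2\le C_0T(\log(1+F)+\log^-R_T)$, which proves the last bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
We prove \eqref{eq:goal}. If $T\eps^2>c_{4r}$, then Lemma \ref{lem:entropy} and \eqref{eq:J} bound each of $S_T$, $S^l_T$ and $I^l$ by $CT\eps$ in $\LL_r$. Assume from now on that $T\eps^2\le c_{4r}$. Put
\begin{gather*}
R(z)=\frac{\gamma^l_T(z)}{\gamma_T(0)},\qquad\hR(z)=\frac{\int\hQ_T(x_*,y)dy}{\gamma_T(0)},\\
\Theta(z)=\hR(z)-(1+J_1(z))\frac{\gamma_T(z)}{\gamma_T(0)}.
\end{gather*}
Since $Q_1$ has mass one, $\Theta(z)$ is the conditional expectation, given $\Y_T$, of the relative density of $\hQ_TQ_1-(1+J_1)Q_{T+1}$. Lemma \ref{lem:long} and Cauchy's formula on the circle $|z|=T^{-1/2}$ give
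\[
\|\Theta(0)\|_{4r}\le C\eps\sqrt T,\qquad\|\Theta'(0)\|_{4r}\le C\eps T.
\]
In the rest of the proof all functions of $z$ are evaluated at $0$. We have
\[
\hR=1+J_1+\Theta,\qquad\hR'=(1+J_1)S_T+I^l+\Theta'.
\]
By \eqref{eq:J}, Lemma \ref{lem:entropy} and $\eps(1+l)\le C$, it follows that
\begin{gather}
\|\hR-1\|_{4r}\le C\eps\sqrt{T+l},\label{eq:R1}\\
\|\hR'-(S_T+I^l)\hR\|_r=\|\Theta'-S_T\Theta-I^l(J_1+\Theta)\|_r\le C\eps T.\label{eq:R2}
\end{gather}

It remains to remove the truncation and to divide by $R$. Let $\mathcal J$ be the event that some Euler increment in $[0,T]$ exceeds $\Delta^{1/3}$, and put $\mathsf e=|R-\hR|+|R'-\hR'|$. As $T\le\Delta^{-2}$, for every $n$,
\[
\E\,\mathsf e\le\E^l\big[(1+|\lambda^l_T|)\mathbf 1_{\mathcal J}\big]\le C_n\eps^n.
\]
Let $\Omega_0=\{\hR\ge1/2,\ \mathsf e\le\eps\}$. Markov's inequality and \eqref{eq:R1} give
\[
\PP(\Omega_0^c)^{1/(2r)}\le C\eps^2(T+l)+C\eps\le C\eps\sqrt T.
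\]
We have $S^l_T=R'/R$ and $R\ge\hR$. So, on $\Omega_0$,
\[
|S^l_T-S_T-I^l|\le2|\hR'-(S_T+I^l)\hR|+2\eps(1+|S_T|+|I^l|).
\]
By \eqref{eq:R2}, the right side has $\LL_r$ norm at most $C\eps T$. On $\Omega_0^c$, H\"older's inequality and Lemma \ref{lem:entropy} give a contribution of at most $C\sqrt T\cdot\eps\sqrt T$. This proves \eqref{eq:goal}.
\end{proof}

\begin{rem}\label{rem:KL}
For all $(T,l)$, the relative entropy of the observation laws satisfies
\[
\E[-\log R_T]\le C\eps^2(T+l).
\]
If $T\eps^2>c_8$, this follows from Lemma \ref{lem:entropy}. Otherwise apply \eqref{eq:log} to the pair $R\ge\hR$ and take expectations. The first term is at most $\E\,\mathsf e$. The second is controlled by \eqref{eq:R1}. The third is at most $\PP(\hR<1/2)^{1/2}\|\log^-R_T\|_2\le C\eps^2(T+l)$.
\end{rem}

\section{Lower Bounds for the Discretization Error}\label{app:lower}

In this appendix $\theta=0$, $x_*=0$, $\Delta=\Delta_l$ and $f(x)=\min(|x|,1)$. In a scalar model with $b_\theta=0$ and $h_\theta=\theta f$, the process $Y$ is a Brownian motion independent of the signal, and
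\begin{equation}\label{eq:null}
S_T=\int_0^T\E f(X_t)\,dY_t,\qquad S^l_T=\int_0^T\E f(\tX_{\eta(t)})\,dY_t.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We take the product of two independent scalar models, each with its own parameter. The coordinates of $S_T$ and $S^l_T$ are then the scores of the two models.

\emph{Model 1.} Let $\sigma=1$, $b_\theta=0$ and $h_\theta=\theta f$. The function $\dot\mu(t)=\E f(W_t)$ satisfies $\dot\mu'(t)\ge ct^{-1/2}$ on $(0,1]$. By \eqref{eq:null}, the law of $S_T$ given the sampled data is Gaussian. Its variance is the squared $\LL_2(0,T)$ distance from $\dot\mu$ to the functions that are constant on each step. This is at least
\[
c\sum_{k=1}^{1/\Delta}\frac{\Delta^3}{k\Delta}\ge c\Delta^2l.
\]
Hence $\|F-S_T\|_1\ge c\Delta\sqrt l$ for every function $F$ of the sampled data, and in particular for $F=S^l_T$. It remains to find constants $\Lambda,l_0$ and a model with error at least $cT\Delta$ whenever $T\ge\Lambda\sqrt l$ and $l\ge l_0$.

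\emph{Model 2.} Let $u=\cos$, $b=u'=-\sin$ and $L=b\,\partial_x+\frac12\partial_x^2$. Take
\[
\sigma=1,\qquad b_\theta=(1+\theta)b,\qquad h_\theta=\theta-Lu.
\]
Write $w_k=W_{(k+1)\Delta}-W_{k\Delta}$. By It\^o's formula,
\[
\lambda_T=Y_T+u(X_T)-u(0),\qquad\lambda^l_T=Y_T+\sum_{k<T/\Delta}\big(u'(\tX_{k\Delta})w_k+\Delta\,Lu(\tX_{k\Delta})\big).
\]
We analyse the sum with a Poisson equation, as in \cite{mst}. One Euler step changes $u$ on average by $\Delta\,Lu+\Delta^2\psi+O(\Delta^3)$, where
\[
\psi=\tfrac12b^2u''+\tfrac12bu'''+\tfrac18u''''=-\tfrac12\sin^2\cos-\tfrac12\sin^2+\tfrac18\cos.
\]
The invariant law $\pi$ of $X$ on the circle has density proportional to $e^{2\cos x}$, so $\pi(\varphi')=2\pi(\varphi\sin)$ for periodic $\varphi$. Taking $\varphi=\sin$ and $\varphi=\sin\cos$ gives $\pi(\psi)=-c_0$, where $c_0=\frac14\pi(\cos^2)>0$.

Let $v$ be a smooth periodic solution of $Lv=\psi+c_0$, and put $u_l=u-\Delta v$. Then
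\[
u_l(\tX_{(k+1)\Delta})-u_l(\tX_{k\Delta})=u'(\tX_{k\Delta})w_k+\Delta\,Lu(\tX_{k\Delta})-c_0\Delta^2+\nu_k+O(\Delta^3),
\]
where the $\nu_k$ are martingale differences with $|\nu_k|\le C(\Delta+w_k^2)$. The law of $W$ is the same under $\PP$ and $\PP^l$. With $H=u(\tX_T)-\E u(\tX_T)-\sum_k\nu_k$, we obtain
\[
\E[S^l_T-S_T]=c_0T\Delta+\E\big[\E^l[H|\Y_T]\big]+\big(\E u(\tX_T)-\E u(X_T)\big)+O(\Delta+T\Delta^2).
\]
On the circle, all spatial derivatives of $e^{tL}u$ decay exponentially in $t$. Summing the one-step weak errors therefore gives $|\E u(\tX_T)-\E u(X_T)|\le C\Delta$, uniformly in $T$.

The bounds on $u$ and $\nu_k$ give $\log\E^le^{\pm sH}\le Cs^2(1+T\Delta)$ for $0<s\le c/\Delta$. By the variational formula for relative entropy, Jensen's inequality and Remark \ref{rem:KL},
\[
s\,\big|\E\big[\E^l[H|\Y_T]\big]\big|\le C\Delta^2(T+l)+Cs^2(1+T\Delta).
\]
The choice $s=\Delta\sqrt{(T+l)/(1+T\Delta)}\le C\sqrt\Delta$ is allowed for large $l$, and gives
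\[
\E[S^l_T-S_T]\ge c_0T\Delta-C\Delta\sqrt{(T+l)(1+T\Delta)}.
\]
If $\Lambda$ and $l_0$ are large, the right side is at least $c_0T\Delta/2$ for all $T\ge\Lambda\sqrt l$ and $l\ge l_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:norate}}

\begin{proof}
Take $b_\theta=0$, $h_\theta=\theta f$ and $\sigma=\sqrt a$. Here $a$ belongs to the set $\mathcal A$ of uniformly continuous maps $\R\to[1,4]$, which is complete for the supremum norm. Then (D1) holds. The signal is unique in law: it is a Brownian motion $\mathsf W$, time-changed by the inverse of $\int_0^tds/a(\mathsf W_s)$. By \eqref{eq:null}, $S^l_1-S_1$ is a centred Gaussian variable with variance
\[
e_l(a)^2=\int_0^1\big|\E f(X_t)-\E f(\tX_{\eta(t)})\big|^2dt.
\]
Each $e_l$ is continuous on $\mathcal A$.

Suppose that $\sup_le_l(a)/\epsilon_l<\infty$ for every $a\in\mathcal A$. By Baire's theorem there are an open ball in $\mathcal A$ and a constant $\Lambda$ such that $e_l\le\Lambda\epsilon_l$ on the ball, for all $l$. The ball contains a Lipschitz function $a_0$ with values in a compact subset of $(1,4)$. For some small $\alpha>0$ it also contains all the functions $a_n(x)=a_0(x)(1+\alpha\sin nx)$. Let $X^0$ be the diffusion for $a_0$, and put $F(t)=\E f(X^0_t)$.

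Fix $l$ and let $n\to\infty$. By the occupation formula, $\int_0^tds/a_n(\mathsf W_s)$ converges to $(1-\alpha^2)^{-1/2}\int_0^tds/a_0(\mathsf W_s)$. Hence $\E f(X_t)\to F(\sqrt{1-\alpha^2}\,t)$.

Each Euler step is conditionally Gaussian with variance at least $\Delta$. By the Riemann-Lebesgue lemma and induction on the steps, the Euler chain converges in law to the chain
\[
\xi_{k+1}=\xi_k+\sqrt{a_0(\xi_k)(1+\alpha\sin U_k)}\,\big(W_{(k+1)\Delta}-W_{k\Delta}\big),\qquad\xi_0=0.
\]
Here $U_0=0$, and the other $U_k$ are uniform on $[0,2\pi]$, independent of each other and of $W$. Therefore
\[
\int_0^1\big|F(\sqrt{1-\alpha^2}\,t)-\E f(\xi_{\lfloor t/\Delta\rfloor})\big|^2dt\le\Lambda^2\epsilon_l^2.
\]

The increments of $\xi$ have conditional mean zero, conditional variance $a_0(\xi_k)\Delta$ and fourth moment $O(\Delta^2)$. So $\xi$ converges in law to $X^0$ as $l\to\infty$. It follows that $F(\sqrt{1-\alpha^2}\,t)=F(t)$ on $[0,1]$. Iterating gives $F(1)=F(0)=0$, which is false.
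\end{proof}

\end{document}
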